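# Probabilistic PCA with Missing Data has No Spurious Local Maximum once Long Rows are Penalized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic PCA is a standard way to fit a low-rank covariance model to incomplete data. For complete data, Tipping and Bishop showed that every local maximum of its likelihood is global. We show that this fails when entries are missing at random. For every fixed missing fraction and noise level, and even with infinitely many samples, the likelihood can have superpolynomially many local maxima that are nearly orthogonal to the truth. We then prove that the row penalty of Ge, Lee and Ma repairs the theorem. For pervasive factors, the penalized sample likelihood has *exactly one* local maximum up to rotation, and the penalty vanishes there. This holds with unknown noise variances, for factor analysis as well, and with only $d^{1+o(1)}$ observed entries in dimension $d$.

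## 1 Introduction

Probabilistic PCA (PPCA) and factor analysis explain $d$ variables by $r\ll d$ Gaussian factors plus independent noise. They are popular for incomplete data because a partly observed sample is still Gaussian [TB99, Row98, IR10]. Suppose the sample $y_t\in\mathbb R^d$ is seen only on $\Omega_t\subset[d]$. One fits loadings $X\in\mathbb R^{d\times r}$ and a diagonal noise covariance $D$ by minimizing
$$
\ell(X,D)=\frac1n\sum_{t=1}^n\Big(\log\det\Sigma_t+y_{t,\Omega_t}^\top\Sigma_t^{-1}y_{t,\Omega_t}\Big),\qquad \Sigma_t=(XX^\top+D)_{\Omega_t\times\Omega_t}.
$$
Up to constants this is the negative log-likelihood, so we speak of minima from now on. PPCA is the case $D=sI$.

In practice $\ell$ is minimized by EM or another local method. For PPCA with complete data this is justified by Tipping and Bishop [TB99]: stationary points are built from eigenvectors of the sample covariance, and only the leading eigenvectors give a local minimum. But complete data can be handled by an SVD anyway. Local search is needed when data are missing, and there the eigenvector argument does not apply. Does its conclusion survive if entries are missing at random and samples are plentiful?

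We show that it does not, and that the method of Ge, Lee and Ma [GLM16] restores it.

### 1.1 Main results

Let $y_t=Zg_t+e_t$ with $g_t\sim N(0,I_r)$ and $e_t\sim N(0,\Psi)$. The indicator $\omega_{it}$ of $i\in\Omega_t$ is Bernoulli$(p_i)$. All these variables are independent.

Fix $K\ge2$. For factor analysis, let $\mathcal D$ be the set of diagonal matrices with entries in $[1/K,K]$. For PPCA, let $\mathcal D=\{sI:s\in[1/K,K]\}$.

**Assumption 1.** We have $r\le K$, $Z^\top Z\succeq(d/K)I$ and $\Psi\in\mathcal D$. For some $p\in(0,1]$ and all $i$, $\|Z_i\|\le K$ and $p/K\le p_i\le p$.

This is the usual regime of pervasive factors, with variances estimated in a compact interval as in [BL12]. Our first result concerns the likelihood itself.

**Theorem 1.1 (Informal).** Fix any observation rate $p<1$ and any noise level, and let $Z$ be the all-ones vector. For large $d$, the PPCA objective $\ell$ has superpolynomially many local minima nearly orthogonal to $Z$. This holds with polynomially many samples and in the population limit.

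These minima have a few very long rows. We therefore add the regularizer of [GLM16]:
$$
f(X,D)=\ell(X,D)+pR(X),\qquad R(X)=\sum_{i=1}^d(\|X_i\|-\alpha)_+^4,
$$
where $\alpha$ is a large constant.

**Theorem 1.2 (Informal).** Suppose $pd$ and $n/d$ both exceed a threshold of size $d^{o(1)}$. With high probability, $f$ has exactly one local minimum on $\mathbb R^{d\times r}\times\mathcal D$ up to rotation. It is the maximum likelihood estimator among loadings with rows of norm at most $\alpha$. Every other stationary point is a strict saddle.

The precise statements are Theorems 4.1 and 5.1. At the smallest admissible $n$ and $p$, only $d^{1+o(1)}$ entries are observed, while order $d$ are needed to see every variable. As a consequence, cubic-regularized Newton converges to the estimator from every starting point (Corollary 5.8).

### 1.2 Related Work

**Likelihoods of factor models.** Ilin and Raiko [IR10] point out that missing values can create local minima. We know of no earlier global description of $\ell$ under random missingness. Dagan, Daskalakis and Kandiros [DDK22] analyze the population likelihood of Gaussian latent trees with fully observed leaves, which includes the one-factor model. Wang, Chen, Jiang and Balzano [WCJB26] study the landscape of heteroscedastic PPCA. For latent factor models with missing data, Huang and Gu [HG26] analyze gradient descent from a good initial point.

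**Matrix completion.** From [GLM16] we take the regularizer, the row-by-row use of the first order condition, and test directions supported on unpenalized rows. Above all, we follow their principle of arguing only through statements that are linear in the sampling mask. Their theorem was extended in [GJZ17, CL19] and applied to second-moment estimation in [ZZNL26]. Controlling the mask by its spectral norm follows [CL19].

These papers treat least squares objectives, and under noise they show that local minima are near the truth. Our objective is nonlinear in the mask, and we prove exact uniqueness under noise. We also use the variational view of EM [NH98], parameter expansion [LRW98], and a shrinking-set argument like that for expander codes [SS96].

## 2 Preliminaries

### 2.1 Notations

Rows $X_i$ are treated as column vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. Put
$$
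m=pd,\qquad \Lambda=\min(m,n/d),\qquad L=\log n,
$$
$$
\operatorname{av}[\chi]=\frac1n\sum_t\chi_t,\qquad \operatorname{av}_i[\chi]=\frac1{np_i}\sum_t\omega_{it}\chi_t .
$$
We assume $d\ge2$ and $n\ge16$. The positive constants $c,C$ depend only on $K$, and *not on $\alpha$*. We write $\tilde O(x)$ for a quantity of norm at most $xL^{C'}$, where $C'$ depends only on $K$ and $\alpha$.

### 2.2 Necessary conditions for optimality

**Definition 2.1.** A point $(X,D)$ is *stationary* if $\nabla_Xf=0$ and $\langle\nabla_Df,D'-D\rangle\ge0$ for all $D'\in\mathcal D$. It is a *second order point* if also $\nabla_X^2f\succeq0$.

Every local minimum is a second order point. Both notions are invariant under rotations $X\mapsto XO$, with $O$ orthogonal.

### 2.3 Properties of the sample

The proof of Theorem 1.2 is deterministic given the following lemma, proved in Appendix C.

**Lemma 2.2.** Suppose $n\ge d$ and $m\ge L^{C_0}$, with $C_0$ large. With probability at least $1-n^{-2}$, the following hold for all $i$ and $t$.

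(a) $g_t$ and $e_{it}$ are $\tilde O(1)$. The averages $\operatorname{av}[g_tg_t^\top]$, $\operatorname{av}_i[1]$, $\operatorname{av}_i[g_tg_t^\top]$, $\operatorname{av}_i[e_{it}g_t]$ and $\operatorname{av}_i[e_{it}^2]$ are within $\tilde O(m^{-1/2})$ of $I$, $1$, $I$, $0$ and $\Psi_i$.

(b) $|\Omega_t|\le2m$, $\ \sum_i\omega_{it}Z_iZ_i^\top\succeq cmI$, and $\sum_i\omega_{it}e_{it}Z_i/\Psi_i=\tilde O(\sqrt m)$.

(c) The matrices $(\omega_{it}-p_i)$ and $(\omega_{it}e_{it})$ have spectral norm $\tilde O(\sqrt{np})$.

(d) Let $Q_1,\dots,Q_d$ be any $r\times r$ matrices with $0\preceq Q_i\preceq I$, of which $k$ are nonzero. Put $\bar Q=\sum_ip_iQ_i$, and let $\rho_t\ge0$ be minimal such that
$$
\tfrac12\bar Q-\rho_tI\preceq\sum_i\omega_{it}Q_i\preceq2\bar Q+\rho_tI .
$$
Then $\sum_t(\rho_t-CL)_+\le CLk$.

By (c), for all vectors or matrices $a_i$,
$$
\operatorname{av}\Big\|\sum_i(\omega_{it}-p_i)a_i\Big\|_F^2+\operatorname{av}\Big\|\sum_i\omega_{it}e_{it}a_i\Big\|_F^2=\tilde O\Big(p\sum_i\|a_i\|_F^2\Big).\tag{2.1}
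$$
By (b), for all $\chi_t\ge0$,
$$
\sum_i\operatorname{av}_i[\chi]\le2Kd\operatorname{av}[\chi].\tag{2.2}
$$

## 3 Proof Strategy: making the likelihood linear in the mask

The likelihood is not linear in $\omega$, because the mask sits inside a matrix inverse. We recover linearity by treating the posterior moments of the factors as extra unknowns. Put $w_i=1/D_i$ and $\langle a,b\rangle_t=\sum_i\omega_{it}w_ia_ib_i$, with seminorm $\|\cdot\|_t$. Let
$$
A_t=\sum_i\omega_{it}w_iX_iX_i^\top,\qquad b_t=\sum_i\omega_{it}w_iy_{it}X_i,\qquad\Gamma_t=(I+A_t)^{-1}.
$$
By the Woodbury and determinant identities, $\ell(X,D)=\min_UF(X,D,U)$, where $U=(u_t)$ and
$$
F=\operatorname{av}\Big[\|y_t-Xu_t\|_t^2+\|u_t\|^2+\log\det(I+A_t)+\sum_i\omega_{it}\log D_i\Big].
$$
From now on $u_t$ denotes the minimizing *score*, which solves
$$
(I+A_t)u_t=b_t.\tag{3.1}
$$
Write $W_t=u_tu_t^\top+\Gamma_t$ and $W=\operatorname{av}[W_t]$. Call row $i$ *active* if $\|X_i\|>\alpha$. Put $\lambda_i=2(p/p_i)D_i(\|X_i\|-\alpha)^3/\|X_i\|$ on active rows, and $\lambda_i=0$ elsewhere. The following is proved in Appendix A.

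**Proposition 3.1.** At a stationary point,
$$
\operatorname{av}_i[(y_{it}-X_i^\top u_t)u_t]=\operatorname{av}_i[\Gamma_t]X_i+\lambda_iX_i,\tag{3.2}
$$
$$
W=I+\sum_ip_iw_i\lambda_iX_iX_i^\top.\tag{3.3}
$$
Let $\nu_i=\operatorname{av}_i[(y_{it}-X_i^\top u_t)^2+X_i^\top\Gamma_tX_i]/\operatorname{av}_i[1]$. For factor analysis, $D_i$ is the projection of $\nu_i$ onto $[1/K,K]$. For PPCA, $s$ is the projection of the mean of the $\nu_i$ with weights $p_i\operatorname{av}_i[1]$.

At a second order point, let $z\in\mathbb R^d$ vanish on active rows, let $\langle v,v'\rangle=1$, and let $h_t\in\mathbb R$. Then
$$
\operatorname{av}[h_t\langle y_t-Xu_t,z\rangle_t]\le\operatorname{av}[\|z\|_t^2\,v^\top W_tv]+\operatorname{av}[h_t^2\,v'^\top(I+A_t)v'].\tag{3.4}
$$

With $u_t$ and $\Gamma_t$ regarded as given, (3.1)–(3.4) are linear in $\omega$. As a heuristic, replace $\omega_{it}$ by $p_i$ and ignore the noise, the penalty and $\Gamma_t$. Then (3.1) says that $u_t=Tg_t$ for a single matrix $T$, and (3.4) prevents $T$ from being singular. Next, (3.2) gives $T^\top X_i=Z_i$, and (3.3) gives $TT^\top=I$. Hence $XX^\top=ZZ^\top$.

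**Three obstacles.** First, the scores are not penalized, and a few may have norm near $\sqrt m$. Second, one can evade the penalty by shrinking $X$ and inflating all scores, which leaves the leading term of $F$ unchanged. Third, exact uniqueness needs control of every row and every sample, whereas the linear estimates control only averages. Lemmas 5.2, 5.5 and 5.7 address these in turn.

## 4 Warm-up: Rank-1 Case without the Penalty

We first show what the penalty must exclude. Suppose $k$ rows of $x$ are huge and have the wrong sign. A sample that sees one of them gets a score near zero, so it barely influences the other rows. The samples that miss all $k$ rows hold the other rows in place. With complete data, no such samples exist.

**Theorem 4.1.** Fix $p\in(0,1)$, $\sigma>0$ and a sufficiently large integer $k$. Let $r=1$, $Z=\mathbf 1$, $\Psi=\sigma^2I$ and $p_i=p$. Let $d\to\infty$, with either $d\le n\le d^{O(1)}$ or $n=\infty$ (the expected objective). With probability $1-o(1)$, the function $\ell(x,sI)$ has at least $\frac12\binom dk$ local minima satisfying
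$$
\frac{|\langle x,Z\rangle|}{\|x\|\|Z\|}=O(d^{-1/2}),\qquad\ell(x,sI)-\ell(Z,\Psi)=\Omega(d).
$$

Let $q=(1-p)^k$ and $s_*=\sigma^2+1-q$. Let $J\subset[k]$ contain each element independently with probability $p$. The long rows will be governed by
$$
\phi(\xi)=\mathbb E\Big[1_{J\ne\emptyset}\Big(\log\|\xi_J\|^2-\frac{(\sum_{i\in J}\xi_i-1)^2}{s_*\|\xi_J\|^2}\Big)\Big],\qquad\xi\in(0,\infty)^k.
$$

**Lemma 4.2.** For large $k$, $\phi$ has a strict local minimum $\xi_*$.

*Proof.* Let $j=|J|$ and $h=\mathbb E[1/j\mid j\ge1]$, so that $h\to0$ as $k\to\infty$. We have
$$
\phi(\mathbf 1/\beta)=\text{const}+(1-q)\big(-2\log\beta+(2\beta-h\beta^2)/s_*\big).
$$
When $4hs_*<1$, this has a nondegenerate local minimum at the smaller root $\beta\le2s_*$ of $h\beta^2-\beta+s_*=0$. Put $\xi_*=\mathbf 1/\beta$. By permutation symmetry, $\nabla\phi(\xi_*)=0$ and the Hessian preserves $\mathbf 1^\perp$.

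Take a unit vector $\zeta\perp\mathbf 1$, and set $S_1=\sum_{i\in J}\zeta_i$ and $S_2=\sum_{i\in J}\zeta_i^2$. Along $(\mathbf 1+\tau\zeta)/\beta$, the coefficient of $\tau^2$ in the integrand is
$$
\frac{S_2}j-\frac{2S_1^2}{j^2}+\frac1{s_*}\Big[\Big(1-\frac\beta j\Big)^2S_2-\Big(1-\frac{2\beta}j\Big)^2\frac{S_1^2}j\Big].
$$
Given $j\ge1$, we have $\mathbb ES_2=j/k$ and $\mathbb ES_1^2\le j/k$. So $k$ times the expected coefficient is at least $(pk-2\beta-(1+2\beta)^2)/s_*-1$. This is positive for large $k$. ∎

*Proof of Theorem 4.1.* Choose a closed ball $\mathcal U\subset(0,\infty)^k$ centered at $\xi_*$ on which $\xi_*$ is the only minimizer of $\phi$. Consider the compact set of $(x,s)$ with
$$
x=\gamma\tilde x,\qquad\tilde x=(-m\xi,\ \mathbf 1+\delta)\in\mathbb R^k\times\mathbb R^{d-k},
$$
where $\xi\in\mathcal U$, $\delta\perp\mathbf 1$, $\|\delta\|^2\le m/4$, $\gamma\in[\sqrt q/2,2\sqrt q]$ and $s\in[s_*/2,2s_*]$. These parameters are local coordinates for $(x,s)$. We show that a minimizer of $\ell$ on this set is an interior point, and hence a local minimum.

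Put $\tilde a_t=\sum_{i\in\Omega_t}\tilde x_i^2$ and $\tilde b_t=\sum_{i\in\Omega_t}\tilde x_iy_{it}$. Then
$$
\ell=\operatorname{av}\Big[(|\Omega_t|-1)\log s+\frac{\|y_{t,\Omega_t}\|^2}s-\frac{\tilde b_t^2}{s\tilde a_t}+\log(s+\gamma^2\tilde a_t)+\frac{\tilde b_t^2}{\tilde a_t(s+\gamma^2\tilde a_t)}\Big].\tag{4.1}
$$
We may restrict to samples with $\big||\Omega_t|-m\big|\le m^{2/3}$ and $|g_t|,|e_{it}|\le\log d$. For finite $n$, all samples satisfy this with probability $1-o(1)$. For $n=\infty$, the others have superpolynomially small probability, and contribute $o(1)$ to $\ell$ uniformly on our set.

Let $J_t=\Omega_t\cap[k]$ and $\kappa_t=m^{-1}\sum_{i>k}\omega_{it}\delta_i^2\le1/4$. Write $\epsilon_t$ for any term whose mean square is at most $\operatorname{polylog}(d)/m$, uniformly on the set. We apply (2.1), which for $n=\infty$ is a variance computation.

- If $J_t=\emptyset$, then $\tilde a_t/m=1+\kappa_t+\epsilon_t$ and $\tilde b_t/m=g_t+\epsilon_t$. The triangle inequality also gives $\tilde a_t/m\in[1/5,3]$.
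- If $J_t\ne\emptyset$, then $\tilde a_t=m^2\|\xi_{J_t}\|^2+O(m)$ and $\tilde b_t/m=g_t-\sum_{i\in J_t}\xi_iy_{it}+\epsilon_t$.

*Terms of order $m$.* Uniformly on the set, (4.1) gives
$$
\frac\ell m=\log s+\frac1s\Big(1+\sigma^2-\operatorname{av}\Big[\frac{1_{J_t=\emptyset}\,g_t^2}{1+\kappa_t}\Big]\Big)+o(1).
$$
We have $1/(1+\kappa_t)\le1-\kappa_t/2$. By Bernstein's inequality, $\operatorname{av}[1_{J_t=\emptyset}g_t^2\omega_{it}]=pq+o(1)$ uniformly in $i>k$. So the quantity in parentheses is at least $s_*+q\|\delta\|^2/(2d)-o(1)$, and it equals $s_*+o(1)$ at $\delta=0$. A minimizer therefore has $\|\delta\|^2=o(d)$, $s\to s_*$ and $\ell/m\to1+\log s_*$.

*Terms of order one.* Freeze $\delta$ and $s$ at their minimizing values, so that $\max_t\kappa_t=o(1)$. The quantities $\tilde a_t,\tilde b_t$ do not depend on $\gamma$, and for $J_t=\emptyset$ they do not depend on $\xi$ either. Apply the law of large numbers to each of the finitely many values of $J_t$. Uniformly in $(\gamma,\xi)$, we get
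$$
\ell=\text{const}+\log\gamma^2+q/\gamma^2+\phi(\xi)+o(1).
$$
Thus $\gamma\to\sqrt q$ and $\xi\to\xi_*$, and the minimizer is interior.

It has $\|x\|=\Theta(d)$ and $\langle x,\mathbf 1\rangle=O(d)$, which gives the angle bound. Formula (4.1) with $\tilde x=\mathbf 1$ gives $\ell(Z,\Psi)/m\to1+\log\sigma^2<1+\log s_*$.

By symmetry, each $k$-subset of $[d]$ can replace $[k]$ with the same success probability. By Markov's inequality, at least half of them succeed with probability $1-o(1)$. The resulting minima are distinct, since the entries of order $d$ identify the subset. ∎

## 5 Rank-r Case with the Penalty

We now state the precise form of Theorem 1.2. It covers both choices of $\mathcal D$.

**Theorem 5.1.** For every $K$ there is $\alpha_0$, and for every $\alpha\ge\alpha_0$ there is $C_0$, such that under Assumption 1 the following hold with probability at least $1-n^{-2}$.

1. If $\Lambda\ge(\log n)^{C_0}$, then every second order point of $f$ satisfies, after a rotation,
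$$
\frac1d\sum_i\big(\|X_i-Z_i\|+|D_i-\Psi_i|\big)\le\Lambda^{-1/10}.
$$
2. If $\Lambda\ge\exp\big(C_0\sqrt{\log d\,\log\log n}\big)$, then all second order points have the same $(XX^\top,D)$. They are the global minima of $f$. They satisfy $R(X)=0$ and minimize $\ell$ over $\{\max_i\|X_i\|\le\alpha\}\times\mathcal D$.

Since $\Lambda\le d$, the second hypothesis implies the first. We work on the event of Lemma 2.2 and fix a second order point. In this section $o(1)$ means $\tilde O(\Lambda^{-\kappa})$ for an absolute $\kappa>0$. Increasing $C_0$ makes such a quantity smaller than any prescribed negative power of $L$.

Define the averaged quantities
$$
\bar A=\sum_ip_iw_iX_iX_i^\top,\qquad\bar B=\sum_ip_iw_iX_iZ_i^\top,\qquad H=I+\bar A,\qquad T=H^{-1}\bar B.
$$
By Cauchy–Schwarz, for every $z\in\mathbb R^d$,
$$
\Big\|H^{-1/2}\sum_ip_iw_iz_iX_i\Big\|^2\le\sum_ip_iw_iz_i^2.\tag{5.1}
$$
In particular, $\|H^{1/2}T\|\le C\sqrt m$.

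### 5.1 Most rows are correct

The first order condition bounds the rows. It also limits how far the scores can be inflated.

**Lemma 5.2.** For all $i$ and $t$:

1. $\|X_i\|\le2\alpha$, $\ \lambda_i\le1$, $\ \operatorname{av}_i[(X_i^\top u_t)^2]\le C$ and $\|u_t\|^2=\tilde O(m)$.
2. $\operatorname{tr}H\le\operatorname{tr}(HW)\le Cm$, $\ \operatorname{tr}W=\tilde O(\sqrt m)$ and $\operatorname{av}[\operatorname{tr}(H\Gamma_t)]=\tilde O(1)$.
3. $\|H^{1/2}u_t\|\le\tilde O(\sqrt m)+\zeta_t$, where $\operatorname{av}[\zeta_t^2]=\tilde O(m\Lambda^{-1/2})$.

*Proof.* Take the inner product of (3.2) with $X_i$ and use $2ab\le a^2+b^2$:
$$
2\lambda_i\|X_i\|^2+\operatorname{av}_i[(X_i^\top u_t)^2]\le\operatorname{av}_i[y_{it}^2]\le C.
$$
For large $\alpha_0$, this gives the first three bounds. By (3.1), $u_t^\top(I+A_t)u_t=\langle y_t,Xu_t\rangle_t$. Cauchy–Schwarz then yields
$$
u_t^\top(I+A_t)u_t\le\|y_t\|_t^2=\tilde O(m).
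$$
This proves part 1. Note also that $\operatorname{av}\|y_t\|_t^2\le Cm$, and that (3.3) with $\lambda_i\le1$ gives $I\preceq W\preceq H$.

Apply Lemma 2.2(d) to $Q_i=w_iX_iX_i^\top/(4K\alpha^2)$. After rescaling, we obtain $\rho_t\ge0$ with
$$
H\preceq2(I+A_t)+\rho_tI,\qquad\operatorname{av}[(\rho_t-\tilde O(1))_+]=\tilde O(d/n).
$$
Since $\operatorname{tr}W_t=\tilde O(m)$, it follows that
$$
\operatorname{tr}(HW)\le Cm+\operatorname{av}[\rho_t\operatorname{tr}W_t],\qquad\operatorname{av}[\rho_t\operatorname{tr}W_t]=\tilde O(\operatorname{tr}W+md/n).\tag{5.2}
$$
The crude bound $\operatorname{tr}W\le\operatorname{tr}H=\tilde O(m)$ gives $\operatorname{tr}(W^2)\le\operatorname{tr}(HW)=\tilde O(m)$. Hence $\operatorname{tr}W=\tilde O(\sqrt m)$.

Returning to (5.2), we get $\operatorname{av}[\rho_t\operatorname{tr}W_t]=\tilde O(m\Lambda^{-1/2})$, and so $\operatorname{tr}(HW)\le Cm$. Moreover $\operatorname{tr}(H\Gamma_t)\le2r+r\rho_t$, which completes part 2. Part 3 holds with $\zeta_t=\sqrt{\rho_t}\,\|u_t\|$. ∎

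Next we replace the mask by its mean in (3.1). This step needs no lower bound on the singular values of $X$.

**Lemma 5.3.** Let $x_t=\|H^{1/2}(u_t-Tg_t)\|$. Then
$$
\operatorname{av}[x_t^2]=\tilde O(m\Lambda^{-1/4}),\qquad H^{1/2}(W-TT^\top)H^{1/2}=\tilde O(m\Lambda^{-1/8}).
$$

*Proof.* Equation (3.1) can be rewritten as
$$
H(u_t-Tg_t)=\sum_i(\omega_{it}-p_i)w_iX_i(Z_i^\top g_t-X_i^\top u_t)+\sum_i\omega_{it}e_{it}w_iX_i.
$$
We have $p\sum_i\|H^{-1/2}X_i\|^2\le C$. Apply (2.1) to $w_iH^{-1/2}X_i$ and to its outer products with $Z_i$ and $X_i$. This gives $x_t\le\xi_t(1+\|u_t\|)$ with $\operatorname{av}[\xi_t^2]=\tilde O(1)$. By Lemma 5.2(2), $\operatorname{av}[x_t]=\tilde O(m^{1/4})$.

By Lemma 5.2(3), $x_t\le\tilde O(\sqrt m)+\zeta_t$. Hence $x_t^2\le\tilde O(\sqrt m)\,x_t+\zeta_t^2$, and averaging proves the first claim. For the second, expand $u_tu_t^\top$ around $Tg_tg_t^\top T^\top$ and use (5.1), Lemma 2.2(a) and Lemma 5.2(2). ∎

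The second order condition now shows that no factor is lost.

**Lemma 5.4.** $\sigma_{\min}(H^{1/2}T)\ge c\sqrt m$.

*Proof.* Write the smallest singular value as $\gamma\sqrt m$, with right and left unit singular vectors $a$ and $a'$. Let $z_i=Z_i^\top a$ on inactive rows and $z_i=0$ on active rows.

Since $\operatorname{tr}H\le Cm$, at most $Cd/\alpha^2$ rows are active. For large $\alpha_0$ we therefore have $\|z\|^2\ge d/(2K)$, and so $\sum_ip_iw_iz_i^2\ge m/(2K^3)$.

Apply (3.4) with
$$
v=m^{-1/2}H^{1/2}a',\qquad v'=m^{1/2}H^{-1/2}a',\qquad h_t=\tau\,a^\top g_t,\qquad\tau=1/(8K^3).
$$

*The left side.* By Lemma 2.2(a),
$$
\operatorname{av}[a^\top g_t\langle y_t,z\rangle_t]=\sum_ip_iw_iz_i^2+o(m).
$$
Write $\langle Xu_t,z\rangle_t=\langle H^{1/2}u_t,q+q_t\rangle$, where $q=H^{-1/2}\sum_ip_iw_iz_iX_i$. Then $\|q\|\le C\sqrt m$ by (5.1), and $\operatorname{av}\|q_t\|^2=\tilde O(1)$ by (2.1). Lemma 5.3 gives
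$$
\operatorname{av}[(a^\top g_t)H^{1/2}u_t]=\gamma\sqrt m\,a'+o(\sqrt m).
$$
The term with $q_t$ contributes $\tilde O(\sqrt m)$, because $\operatorname{tr}(HW)\le Cm$. So the left side is at least $\tau m(4\tau-C\gamma-o(1))$.

*The right side.* We have $\|z\|_t^2\le Cm$, and $v^\top Wv=\gamma^2+o(1)$ by Lemma 5.3. By Lemma 2.2(a), the last term of (3.4) is at most $2\tau^2v'^\top Hv'=2\tau^2m$.

Together these give $2\tau^2\le C\gamma+C\gamma^2+o(1)$, so $\gamma\ge c$. ∎

With all factors present, so few rows are active that (3.3) fixes the scale of $X$.

**Lemma 5.5.** After a rotation, $\operatorname{av}\|u_t-g_t\|^2+\operatorname{av}\|\Gamma_t\|=\tilde O(\Lambda^{-1/4})$.

*Proof.* Lemmas 5.2 and 5.4 give $TT^\top\succeq cmH^{-1}\succeq cI$ and $\|T^{-1}u_t-g_t\|\le Cx_t/\sqrt m$. Let $\chi_t=\|g_t\|^2$ if $\|T^{-1}u_t-g_t\|>1/4$, and $\chi_t=0$ otherwise. By Lemma 5.3, both $\operatorname{av}[\chi]$ and $\operatorname{av}[\chi^2]$ are $\tilde O(\Lambda^{-1/4})$.

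Suppose $\operatorname{av}_i[\chi]\le1/4$. Keep only the samples with $\|T^{-1}u_t-g_t\|\le1/4$. The triangle inequality gives
$$
\operatorname{av}_i[(X_i^\top u_t)^2]^{1/2}\ge\big(\sqrt{3/4}-1/4-o(1)\big)\|T^\top X_i\|\ge c\|X_i\|.
$$
By Lemma 5.2(1), $\|X_i\|\le C$. This constant does not depend on $\alpha$, so row $i$ is inactive when $\alpha_0$ is large.

Every active row therefore has $\operatorname{av}_i[\chi]-\operatorname{av}[\chi]\ge1/8$. On the other hand, Lemma 2.2(c) gives
$$
\sum_i\big(\operatorname{av}_i[\chi]-\operatorname{av}[\chi]\big)^2=\tilde O(\operatorname{av}[\chi^2]/p).
$$
So there are $\tilde O(\Lambda^{-1/4}/p)$ active rows, and (3.3) yields $W=I+\tilde O(\Lambda^{-1/4})$.

By Lemmas 5.3 and 5.4, $H^{1/2}WH^{1/2}\succeq cmI$, and hence $H\succeq cmI$. Lemma 5.3 now gives $TT^\top=I+\tilde O(\Lambda^{-1/8})$. A rotation $X\mapsto XO$ replaces $T$ by $O^\top T$, so we may assume $T=I+\tilde O(\Lambda^{-1/8})$. The claims follow from Lemmas 5.3 and 5.2(2). ∎

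### 5.2 Extension to every row

Fix this rotation. Define the errors
$$
\eta_i=\|X_i-Z_i\|+|D_i-\Psi_i|,\qquad\beta_t=\|u_t-g_t\|+\|u_t-g_t\|^2+\|\Gamma_t\|,
$$
and let $\bar\eta_t=m^{-1}\sum_i\omega_{it}\eta_i$. The error of a row is controlled by the samples that see it, and conversely.

**Lemma 5.6.** There is $M=\tilde O(1)$, with $M\ge1$, such that:

1. $\eta_i\le M\min\{1,\ \Lambda^{-1/8}+\operatorname{av}_i[\beta]\}$ and $\sum_i\eta_i\le M\Lambda^{-1/8}d$.
2. $\beta_t\le Mm$ always, and $\beta_t\le M(m^{-1/2}+\bar\eta_t)$ if $\bar\eta_t\le1/M$.

*Proof.* The crude bounds $\eta_i=\tilde O(1)$ and $\beta_t=\tilde O(m)$ follow from Lemma 5.2. Substituting $u_t=g_t+(u_t-g_t)$ in (3.2) gives
$$
X_i-Z_i+\lambda_iX_i=\tilde O(m^{-1/2}+\operatorname{av}_i[\beta]).
$$
Active rows satisfy $\langle X_i-Z_i,X_i\rangle\ge0$, so the same bound holds for $X_i-Z_i$. It then holds for $\nu_i-\Psi_i$ too, because
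$$
y_{it}-X_i^\top u_t=e_{it}+(Z_i-X_i)^\top g_t-X_i^\top(u_t-g_t).
$$
By (2.2) and Lemma 5.5, the mean of $\operatorname{av}_i[\beta]$ over $i$ is $\tilde O(\Lambda^{-1/8})$. Part 1 now follows from Proposition 3.1, for either choice of $\mathcal D$.

For part 2, note that $A_t=\sum_i\omega_{it}Z_iZ_i^\top/\Psi_i+\tilde O(m\bar\eta_t)$. If $M$ is large and $\bar\eta_t\le1/M$, then $A_t\succeq cmI$ by Lemma 2.2(b). The same lemma gives
$$
(I+A_t)(u_t-g_t)=\sum_i\omega_{it}w_iX_i\big(e_{it}+(Z_i-X_i)^\top g_t\big)-g_t=\tilde O(\sqrt m+m\bar\eta_t).
$$
These two bounds prove the claim. ∎

A small set of inaccurate rows spoils too few samples to account for its own errors. Repeating this observation empties the set.

**Lemma 5.7.** Under the hypothesis of Theorem 5.1(2), $\max_i\eta_i\le\Lambda^{-1/64}$ and $\max_t\beta_t=\tilde O(\Lambda^{-1/64})$.

*Proof.* Let $\epsilon_j=(10M^2)^j\Lambda^{-1/32}$ and $I_j=\{i:\eta_i>\epsilon_j\}$. By Lemma 5.6, $|I_j|\le M\Lambda^{-3/32}d$.

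Put $j_*=\lceil2\log d/\log\Lambda\rceil$. Since $\log M=O(\log\log n)$, the hypothesis gives $(10M^2)^{j_*}\le\Lambda^{1/64}$. Thus $\epsilon_j\le\Lambda^{-1/64}\le1/(3M)$ for all $j\le j_*$.

Fix $j<j_*$ and let
$$
\mathcal T=\{t:|\Omega_t\cap I_j|>m\epsilon_0/M\}.
$$
Apply Lemma 2.2(d) with $Q_i=1_{i\in I_j}I$. Both $2p|I_j|$ and $CL$ are at most $m\epsilon_0/(4M)$. So each $t\in\mathcal T$ has $\rho_t-CL\ge m\epsilon_0/(2M)$, and
$$
|\mathcal T|=\tilde O\big(|I_j|/(m\epsilon_0)\big).
$$
For $t\notin\mathcal T$ we have $\bar\eta_t\le3\epsilon_j$, and hence $\beta_t\le4M\epsilon_j$. By Lemma 5.6(1), every $i\in I_{j+1}$ must therefore satisfy $\operatorname{av}_i[\beta1_{\mathcal T}]\ge\epsilon_0$. Summing over $i$ with (2.2) gives
$$
|I_{j+1}|\le\frac{2Kd}{\epsilon_0}\cdot\frac{Mm|\mathcal T|}n=\tilde O\Big(\frac d{n\epsilon_0^2}\Big)|I_j|\le\Lambda^{-1/2}|I_j|.
$$
Hence $I_{j_*}$ is empty. The bound on $\beta_t$ follows from Lemma 5.6(2). ∎

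The remaining ingredient is local. Lemma B.1 shows that stationary points satisfying the conclusion of Lemma 5.7 all have the same $(XX^\top,D)$.

*Proof of Theorem 5.1.* Part 1 follows from Lemma 5.6(1). For part 2, Lemmas 5.7 and B.1 show that all second order points have the same $(XX^\top,D)$. The function $f$ is coercive in $X$ and $\mathcal D$ is compact, so a global minimum exists and is one of these points. Its rows have norm less than $K+1\le\alpha$, so $R(X)=0$. Finally, $f=\ell$ wherever $\max_i\|X_i\|\le\alpha$. ∎

**Finding the estimator.** Write each free variance as $\frac{K+1/K}2+\frac{K-1/K}2\sin\varphi_i$. This makes the problem unconstrained in $(X,\varphi)$.

**Corollary 5.8.** In the setting of Theorem 5.1(2), run cubic-regularized Newton on $f$ from any $(X,\varphi)$. Then $(XX^\top,D)$ converges to its value at the global minimum.

*Proof.* Nesterov and Polyak [NP06, Theorem 1] consider functions that are bounded below and have a Lipschitz Hessian on a convex neighborhood of the initial sublevel set. They show that the gradient and the negative part of the Hessian tend to zero along the iterates. This applies here, and the iterates are bounded modulo the period of $\varphi$.

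At a limit point, if $\cos\varphi_i\ne0$, the derivative in that variance vanishes. If $\cos\varphi_i=0$, then $\partial_{\varphi_i}^2f\ge0$ gives it the sign required by Definition 2.1. So every limit point is a second order point. ∎

## 6 Conclusions

The theorem of Tipping and Bishop does not survive any fixed fraction of randomly missing entries. A penalty on long rows restores it for pervasive factors, with an almost linear number of observations.

Several questions remain. Our constants depend on $K$, so weak factors and vanishing noise are not covered, and neither is the case $n<d$. Is the penalty needed for factor analysis, as it is for PPCA? Does our estimator also minimize $\ell$ over unbounded loadings? Does penalized EM avoid the saddles from almost every start?

## A Omitted Proofs in Section 3

*Proof of Proposition 3.1.* Since $\nabla_UF=0$ at the scores, $\ell$ and $F$ have the same first derivatives in $(X,D)$. Thus
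$$
\nabla_{X_i}f=2p_iw_i\big(\operatorname{av}_i[(X_i^\top u_t-y_{it})u_t+\Gamma_tX_i]+\lambda_iX_i\big),\qquad\partial_{D_i}f=p_i\operatorname{av}_i[1]\,\frac{D_i-\nu_i}{D_i^2}.
$$
This gives (3.2) and the statements about $D$.

Multiply (3.2) on the right by $p_iw_iX_i^\top$ and sum over $i$. The left side becomes $\operatorname{av}[u_t(b_t-A_tu_t)^\top]=\operatorname{av}[u_tu_t^\top]$. The first term on the right becomes $\operatorname{av}[\Gamma_tA_t]=I-\operatorname{av}[\Gamma_t]$. This is (3.3).

The function $F-\ell$ is nonnegative and vanishes at our point. Hence $\nabla_X^2f\succeq0$ implies that $F+pR$ has a positive semidefinite Hessian in $(X,U)$. Move along $(X+\tau zv^\top,\ u_t+\tau h_tv')$ and take the coefficient of $\tau^2$. The penalty contributes nothing. By concavity, the log-determinant contributes at most $\|z\|_t^2v^\top\Gamma_tv$. Therefore
$$
0\le\operatorname{av}\Big[\|(v^\top u_t)z+h_tXv'\|_t^2-2h_t\langle y_t-Xu_t,z\rangle_t+h_t^2\|v'\|^2+\|z\|_t^2v^\top\Gamma_tv\Big].
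$$
Using $\|a+b\|_t^2\le2\|a\|_t^2+2\|b\|_t^2$ gives (3.4). ∎

## B Finding the Exact Minimizer

Near the truth, the curvature along $X\mapsto XS$ is smaller than in the other directions by a factor of $m$. We separate these directions by making the precision matrix of the factors a variable.

**Lemma B.1.** Under the hypothesis of Theorem 5.1(2), all stationary points satisfying the conclusion of Lemma 5.7 have the same $(XX^\top,D)$.

*Proof.* For $P\succ0$, let $G(Y,\theta,V,P)$ be the value of $F$ at $X=YP^{-1/2}$, $D_i=\exp(\theta_i)$ and $u_t=P^{1/2}v_t$. Explicitly,
$$
G=\operatorname{av}\Big[\sum_i\omega_{it}\big(\exp(-\theta_i)(y_{it}-Y_i^\top v_t)^2+\theta_i\big)+v_t^\top Pv_t+\log\det B_t\Big]-\log\det P,
$$
where $B_t=P+\sum_i\omega_{it}\exp(-\theta_i)Y_iY_i^\top$. Put $\epsilon=\Lambda^{-1/100}$. Let $\mathcal N$ be the convex set on which $D\in\mathcal D$, $\ \sum_ip_i\Psi_i^{-1}Z_i(Y_i-Z_i)^\top=0$, and
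$$
\|Y_i-Z_i\|,\ |\theta_i-\log\Psi_i|,\ \|v_t-g_t\|,\ \|P-I\|\le\epsilon\quad\text{for all }i,t.
$$

Given a stationary point as in the statement, put
$$
S=\Big(\sum_ip_i\Psi_i^{-1}Z_iZ_i^\top\Big)^{-1}\sum_ip_i\Psi_i^{-1}Z_iX_i^\top=I+\tilde O(\Lambda^{-1/64}).
$$
Take $Y=XS^{-1}$, $v_t=Su_t$, $P=(SS^\top)^{-1}$ and $\theta_i=\log D_i$. This point lies in $\mathcal N$. It represents a rotation of $(X,D,U)$, because $P^{1/2}S$ is orthogonal. The penalty vanishes near $X$, so the point satisfies the first order condition for minimizing $G$ on $\mathcal N$. Since $XX^\top=YP^{-1}Y^\top$, it suffices to show that $G$ is strictly convex on $\mathcal N$.

Let $(\dot Y,\dot\theta,\dot V,\dot P)$ be a nonzero difference of two points of $\mathcal N$. Put
$$
a_i^2=\|\dot Y_i\|^2+\dot\theta_i^2,\qquad a^2=\frac1d\sum_ia_i^2,\qquad b^2=\operatorname{av}\|\dot v_t\|^2.
$$

*The sum over observed entries.* Each summand has an $\tilde O(1)$-Lipschitz Hessian on $\mathcal N$. Evaluating all of them at $(Z_i,\log\Psi_i,g_t)$ therefore changes the second derivative by $\tilde O(\epsilon)\,m(a^2+b^2)$. At that point, the second derivative of a summand is
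$$
\Psi_i^{-1}\Big(e_{it}^2\dot\theta_i^2+4e_{it}\dot\theta_i(\dot Y_i^\top g_t+Z_i^\top\dot v_t)+2(\dot Y_i^\top g_t+Z_i^\top\dot v_t)^2-4e_{it}\dot Y_i^\top\dot v_t\Big).
$$

- The terms without $\dot v_t$ contribute at least $cma^2$, by Lemma 2.2(a).
- The term quadratic in $\dot v_t$ contributes at least $cmb^2$, by Lemma 2.2(b).
- In the term $(\dot Y_i^\top g_t)(Z_i^\top\dot v_t)$, the linear constraint lets us replace $\omega_{it}$ by $\omega_{it}-p_i$. The other mixed terms carry the factor $\omega_{it}e_{it}$. By (2.1), the mixed terms together contribute $\tilde O(\sqrt m\,ab)$.

This part of the second derivative is thus at least $cm(a^2+b^2)$.

*The remaining terms.* The second derivative of $\operatorname{av}[v_t^\top Pv_t]$ is at least $-\tilde O(b\|\dot P\|)$. That of $-\log\det P$ is at least $\|\dot P\|^2/2$. On $\mathcal N$ we also have
$$
B_t\succeq cmI,\qquad\|\dot B_t\|\le\|\dot P\|+C\sum_i\omega_{it}a_i,\qquad\|\ddot B_t\|\le C\sum_i\omega_{it}a_i^2.
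$$
So the second derivative of $\operatorname{av}[\log\det B_t]$ is at least $-C(a^2+\|\dot P\|^2/m^2)$.

Altogether, the second derivative of $G$ is at least
$$
cm(a^2+b^2)+\tfrac14\|\dot P\|^2-\tilde O(b\|\dot P\|),
$$
which is positive because $m\ge L^{C_0}$. ∎

## C Concentration Inequalities

*Proof of Lemma 2.2.* We use the matrix Bernstein inequality [Tro12]. Consider a sum of independent centered $d_1\times d_2$ matrices of norm at most $B$, whose two summed second-moment matrices have norm at most $V$. The norm of the sum exceeds $x$ with probability at most $(d_1+d_2)\exp\big(-\frac{x^2/2}{V+Bx/3}\big)$.

Truncate the Gaussian coordinates symmetrically at $C\sqrt L$. This leaves the sample unchanged with probability at least $1-n^{-4}$, and changes second moments by at most $n^{-4}$. Each unnormalized sum in (a)–(c) now has $B=\tilde O(1)$. The variance parameter is $\tilde O(n)$ for $\sum_tg_tg_t^\top$, $\tilde O(np)$ for the other sums in (a) and for (c), and $\tilde O(m)$ for (b). A union bound proves these three parts.

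For (d), first fix the family $Q$. For independent symmetric matrices $Y_i$ and a fixed symmetric $Y_0$, we have [Tro12]
$$
\mathbb E\operatorname{tr}\exp\Big(Y_0+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(Y_0+\sum_i\log\mathbb E\exp Y_i\Big).
$$
Also $\log\mathbb E\exp(\pm\omega_{it}Q_i)\preceq(e^{\pm1}-1)p_iQ_i$. Take $Y_0=-2\bar Q$ with the plus sign and $Y_0=\bar Q/2$ with the minus sign. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, Markov's inequality gives $\Pr(\rho_t>x)\le2re^{-x}$.

It follows that $\mathbb E\exp((\rho_t-L)_+/2)\le1+2r/n$. The $\rho_t$ are independent, so
$$
\Pr\Big(\sum_t(\rho_t-L)_+>x\Big)\le e^{2r-x/2}.
$$
For $k\ge1$, the families with $k$ nonzero members have a net of size at most $(d(Cd)^{r^2})^k$ that approximates each $Q_i$ within $1/(2d)$. Passing to the net changes each $\rho_t$ by at most $2$. Take $x=CLk$ and a union bound over the net and over $k$. The case $k=0$ is trivial. ∎
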